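# Polynomial-Time Distribution-Free Learning of Higher-Order Neurons with Ternary Inputs, Generic Weights and Precise Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

A higher-order neuron computes a weighted sum of $s$ monomials in $n$ variables. It is known that high orders of interaction do not make its sample complexity large. We show that for almost all weights they do not make learning slow either, provided that the real-valued output is observed with polynomially many bits. For inputs from $\{-1,0,1\}^n$ we give a deterministic polynomial-time algorithm that predicts the output with $O(ns^2\log s+s^4\log^2 s)$ mistakes on every input sequence. Hence these neurons are PAC learnable in polynomial time under every distribution, by hypotheses that need not be neurons. The previous algorithm for randomly perturbed weights required time exponential in $s$ and the uniform distribution on $\{-1,1\}^n$. On $\{0,1\}^n$ our mistake bound is $s(n+s+2)$. This is asymptotically optimal for $s\le n$ and extends to sums of decision trees with generic leaf values. For integer inputs that carry some independent noise we recover the monomials themselves, in time polynomial also in the degree. Finally, dropping genericity, precision or real-valued outputs from the main result would yield a polynomial-time algorithm for learning logarithmic juntas.

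## 1 Introduction

Higher-order neurons, or sigma-pi units, multiply their inputs before weighting and summing them [7]. The main obstacle to training them is that the number of candidate products is exponential in the input dimension. Schmitt [15] showed that for sparse neurons this obstacle is not statistical. If each of the $n$ variables occurs at most $k$ times and with degree at most $d$, the VC dimension and the pseudo dimension are $O(kn\log(dkn))$, however many variables interact in a monomial. He also proved almost matching lower bounds on the inputs $\{-1,0,1\}^n$, and closed by asking for learning algorithms that keep the neurons sparse. His upper bound holds for every input distribution. It leaves open whether sparseness can be exploited *efficiently* in the same generality.

Known algorithms need much more than arbitrary examples. Sparse polynomials can be learned in polynomial time if the learner may choose the inputs [10, 14]. For uniformly random inputs from $\{-1,1\}^n$, compressed sensing needs few examples but considers every candidate monomial [17]. For Gaussian or uniform real inputs, the algorithm of Andoni et al. [1] allows arbitrary weights and noise, but its running time includes a further factor depending on the total degree. The closest earlier result is due to Kocaoglu et al. [9]. They learn $s$ monomials of unrestricted order with randomly perturbed weights, under the uniform distribution on $\{-1,1\}^n$, in time polynomial in $n$ and $2^s$.

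In this paper we remove both the exponential dependence on $s$ and the assumption on the distribution. The inputs may be chosen by an adversary from $\{-1,0,1\}^n$, so the monomials include parities, conjunctions and their products. We assume that the weights satisfy no approximate integer relation with coefficients below a bound $2^{O(s\log s)}$, and that the outputs are correspondingly precise. This is more than [9] requires, where only relations with coefficients in $\{-1,0,1\}$ are excluded. For weights drawn independently from bounded densities our assumption holds with high probability at a precision of $O(s^2\log s)$ bits.

The algorithm has two parts. The first applies lattice basis reduction to the observed outputs, following a well-known method for subset sums and noiseless regression [4, 5, 11]. It reveals the vector of monomial values, but only up to an unknown linear transformation. With arbitrary inputs this transformation need not be identifiable. The second part, which is our main contribution, predicts without ever finding it. The learner stores spans of tensor products, and these spans enforce equations that the learner itself does not know. One family of equations fixes which monomials vanish. A second fixes the signs of the others modulo 4. A third performs Newton's iteration modulo growing powers of two until the prediction is exact. Storing spans is the closure algorithm of Helmbold, Sloan and Warmuth [8]. Linearization by tensor products has been used, under distributional assumptions, to learn parities with structured noise [3] and hidden layers of networks [6].

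The paper is organized as follows. Section 2 fixes the model. Section 3 proves the mistake bounds for ternary and binary inputs. It also derives consequences for PAC learning, sigmoidal neurons, sums of decision trees and layers of neurons. Section 4 treats integer inputs and arbitrary degree, again for generic weights and precise outputs, but assuming independent noise in the inputs. Section 5 shows that the mistake bound for binary inputs is tight when $s\le n$, and gives evidence that the assumptions on weights and outputs are necessary. Section 6 lists open questions.

## 2 Basic Definitions

A *higher-order neuron* with $s\ge2$ monomials computes
$$f(x)=w_1m_1(x)+\dots+w_sm_s(x),\qquad m_j(x)=\prod_{i=1}^n x_i^{a_{ji}},$$
with real weights $w_j$ and nonnegative integer exponents $a_{ji}$ (where $0^0=1$). The list of monomials is its *structure*. Except in Section 4, the list may contain repetitions. The neuron has *individual degree* $d$ if all $a_{ji}\le d$. It is *read-$k$* if each variable occurs in at most $k$ monomials. A read-$k$ neuron has at most $kn+1$ distinct monomials, so bounds polynomial in $n$ and $s$ are polynomial in $n$ and $k$. We call
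$$\varphi(x)=(m_1(x),\dots,m_s(x))$$
the *activation vector* of $x$. A monomial is *active* on $x$ if its value is nonzero.

Inputs are integer vectors, and $M\ge1$ denotes a known bound on all $|m_j(x)|$. For *ternary* inputs $x\in\{-1,0,1\}^n$ and *binary* inputs $x\in\{0,1\}^n$ we take $M=1$. Put
$$H=(s+2)!\,(2M)^{s+1}.$$
For a rational $\eta>0$, the weights are *$\eta$-generic* if
$$|h\cdot w|>H\eta\qquad\text{for all } h\in\mathbb Z^s \text{ with } 0<\|h\|_\infty\le H. \tag{1}$$
This condition does not involve the structure. Suppose the weights are drawn independently from densities bounded by $\kappa$, for instance by perturbing arbitrary weights. Then each $h$ violates (1) with probability at most $2H\eta\kappa$. So the weights are $\eta$-generic with probability at least $1-\delta$ whenever
$$\eta\le\frac{\delta}{\kappa\,(2H+1)^{s+1}}. \tag{2}$$
This corresponds to $O(s^2\log(sM)+\log(\kappa/\delta))$ bits after the binary point.

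A *label of accuracy $\eta$* for $x$ is any rational number within $\eta$ of $f(x)$. A prediction is *correct* if it is within $H\eta/2$ of $f(x)$. By (1), distinct outputs differ by more than $H\eta$, so a correct prediction singles out the true output.

In the *on-line model* [13], each round presents an arbitrary input. The learner makes a prediction and then receives a label. A prediction that is not correct is a *mistake*. In the *PAC model* [18], labelled inputs are drawn independently from an unknown distribution. With probability at least $1-\delta$ the learner must produce a hypothesis, computable in polynomial time, that is correct on a new input with probability at least $1-\varepsilon$. The learner is given $n$, $s$, $M$ and $\eta$. Running times count bit operations, and "polynomial" always allows a polynomial dependence on the lengths of $\eta$ and of the labels.

## 3 Upper Bounds for Ternary Inputs

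Our main result places no condition on the structure or on the order of the inputs.

**Theorem 1** *Higher-order neurons with $s$ monomials and $\eta$-generic weights can be learned on-line from labels of accuracy $\eta$, deterministically and in time polynomial in $n$ and $s$ per round, with at most*

*(a) $s(n+s+2)$ mistakes on any sequence of inputs from $\{0,1\}^n$;*

*(b) $O(ns^2\log s+s^4\log^2 s)$ mistakes on any sequence of inputs from $\{-1,0,1\}^n$.*

We first determine what the labels reveal. Fix a finite input sequence. Call an input a *reference* if its activation vector is not a linear combination of earlier activation vectors. There are at most $s$ references $x^1,x^2,\dots$. Let $B$ be an invertible $s\times s$ matrix whose first columns are $\varphi(x^1),\varphi(x^2),\dots$ and whose remaining columns are unit vectors. The *code* of an input $x$ of the sequence is
$$c(x)=B^{-1}\varphi(x).$$
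It lists the coefficients that express $\varphi(x)$ by the references up to and including the current round, followed by zeros. Thus it does not depend on later inputs. The matrix $B$ is used only in the analysis. With $\Delta=s!\,M^s$, Cramer's rule gives
$$1\le|\det B|\le\Delta,\qquad (\det B)\,c(x)\in\mathbb Z^s,\qquad \|(\det B)\,c(x)\|_\infty\le\Delta. \tag{3}$$

**Lemma 2** *Suppose that the weights are $\eta$-generic and the labels have accuracy $\eta$. Once the label of $x$ has been received, one can decide whether $x$ is a reference and compute $c(x)$ in time polynomial in $s$ and $\log M$.*

**Proof.** Let $x^1,\dots,x^q$ be the earlier references, put $x^0=x$, and let $\ell_0,\dots,\ell_q$ be their labels. Consider the lattice of vectors
$$\Bigl(u_0,\dots,u_q,\ \eta^{-1}\sum_l u_l\ell_l\Bigr),\qquad u\in\mathbb Z^{q+1}.$$
Its rank is at most $s+1$. The algorithm of Lenstra, Lenstra and Lovász [12] finds in polynomial time a nonzero lattice vector at most $2^{s/2}$ times as long as a shortest one. Put $G=2^{s+1}(s+1)\Delta$, so that $H=(s+2)GM$.

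Suppose $x$ is not a reference. By (3) there is a nonzero integer vector $u$ with $\|u\|_\infty\le\Delta$ and $\sum_l u_l\varphi(x^l)=0$. Then $\sum_l u_lf(x^l)=0$, so the corresponding lattice vector has length at most $2(s+1)\Delta$. The vector found therefore has length at most $G$.

Conversely, take any nonzero lattice vector of length at most $G$, and let $h=\sum_l u_l\varphi(x^l)$. Then $\|h\|_\infty\le(s+1)GM\le H$ and
$$|h\cdot w|=\Bigl|\sum_l u_lf(x^l)\Bigr|\le G\eta+(s+1)G\eta\le H\eta.$$
By (1), $h=0$. The activation vectors of the references are independent, so $u_0\ne0$. Hence $x$ is not a reference, and its code has the entries $-u_l/u_0$.

It follows that $x$ is a reference exactly when the vector found is longer than $G$. In that case its code is the $(q+1)$-th unit vector. □

If $x$ is not a reference, then $f(x)=\sum_{l\ge1} c(x)_l f(x^l)$. Replacing each $f(x^l)$ by its label changes this sum by at most $s\Delta\eta\le H\eta/2$. So it suffices to predict codes, and by Lemma 2 we may assume that the true code is revealed after each round. Rounds that present a reference will be included in the mistake counts.

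We write $y\otimes v$ for the vector of all products $y_pv_q$. We shall use repeatedly that $(By)_j(Bv)_j$ is a linear function of $y\otimes v$.

**Proof of Theorem 1(a).** The learner keeps subspaces $U_0,\dots,U_n\subseteq\mathbb Q^s$ and $W\subseteq\mathbb Q^{s^2+s}$, all initially zero. Given $x$, it computes
$$U(x)=U_0\cap\bigcap_{i:\,x_i=0}U_i \tag{4}$$
and looks for $y\in U(x)$ such that
$$(y\otimes v,\ v)\in W\qquad\text{for all } v \text{ in a basis of } U(x). \tag{5}$$
This is a linear system in $y$. The learner predicts the code $y$, or $0$ if there is no solution. After receiving $c=c(x)$ it applies the first applicable rule, if any.

1. If $c\notin U(x)$, add $c$ to the generators of $U_0$ and of every $U_i$ with $x_i=0$.
2. If (5) had no solution, add $(c\otimes v,v)$ to the generators of $W$ for all $v$ in the basis of $U(x)$.

For $i\ge1$, the space $U_i$ is spanned by codes of inputs whose $i$-th coordinate is zero. Hence $(Bv)_j=0$ whenever $v\in U_i$ and $x_i$ occurs in $m_j$. Consequently,
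$$(Bv)_j=0\qquad\text{if } v\in U(x) \text{ and } m_j \text{ is inactive on } x. \tag{6}$$
For each $j$ there is a linear form on $\mathbb Q^{s^2+s}$ whose value at $(y\otimes v,v)$ is
$$(By)_j(Bv)_j-(Bv)_j. \tag{7}$$
This form vanishes on every vector added by rule 2. Indeed, $(Bc)_j=1$ if $m_j$ is active, and (6) applies if it is not. So the form vanishes on all of $W$ at all times.

Suppose no rule applies, so that $c\in U(x)$ and a solution $y$ was found. By linearity, (5) holds for $v=c$. For active $m_j$, the vanishing of (7) then gives $(By)_j=1$. For inactive $m_j$, (6) gives $(By)_j=0$. Thus $By=\varphi(x)$ and $y=c$. Moreover, $x$ is not a reference, because $c\in U_0$. So the prediction is correct.

Rule 1 increases the dimension of one of $U_0,\dots,U_n$. Rule 2 increases that of $W$, since otherwise $c$ would have been a solution. The rules are therefore applied at most $(n+1)s+s^2+s$ times. Every stored vector is either a code or is computed in polynomial time from an input and polynomially many codes. By (3), all numbers have polynomial length. □

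For $s=1$ this is Valiant's elimination algorithm for conjunctions [18]. With negative inputs, (7) no longer vanishes, since an active monomial may equal $-1$. It still vanishes modulo 2. We start from this congruence and then raise the modulus.

**Proof of Theorem 1(b).** Let $e$ be the least integer with $2^e>s!$, and put $K=7e$. By (3), the entries of $2^ec(x)$ have odd denominators. Let $g(x)\in\{0,\dots,2^K-1\}^s$ be the residue of this vector modulo $2^K$. For the analysis, write
$$\hat y=2^{-e}By\qquad(y\in\mathbb Z^s).$$
Since $Bg(x)\equiv2^e\varphi(x)\pmod{2^K}$, the vector $\hat g(x)$ is integral and
$$\hat g(x)\equiv\varphi(x)\pmod{2^{6e}}. \tag{8}$$
Define $r_1=1$, $r_2=2$ and $r_t=2r_{t-1}-1$ for $t\ge3$. Let $T$ be the first index with $r_T\ge2e+1$. Then $T=O(\log s)$ and $r_T\le4e-1$.

*The algorithm.* In place of subspaces the learner keeps lattices $U_0,\dots,U_n$ and $W_1,\dots,W_T$. Each is a subgroup of some $\mathbb Z^N$ and initially equals $2^K\mathbb Z^N$. For the $U_i$ we have $N=s$. For $W_t$, the number $N$ is the length of the test vectors defined below. The learner also keeps a positive integer $D$, initially 1.

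Given $x$, define $U(x)$ by (4). Let $\nu\in\{0,1\}^n$ mark the coordinates with $x_i=-1$. The learner runs the stages $t=1,\dots,T$ in order. Stage $t$ looks for a vector $y\in U(x)$ all of whose *test vectors* lie in $W_t$. With $z$ denoting the solution found in the preceding stage, the test vectors of $y$ are
$$\begin{array}{ll}
(y\otimes v,\ v)\ \text{ for all } v \text{ in a basis of } U(x) &\quad\text{if } t=1,\\[2pt]
(y,\ z\otimes z,\ z\otimes\nu) &\quad\text{if } t=2,\\[2pt]
(y,\ z,\ z\otimes z\otimes z) &\quad\text{if } t\ge3.
\end{array}$$
If a stage has no solution, the learner stops and predicts 0. Otherwise it takes the solution $y$ of stage $T$ and reduces the entries of $Dy$ modulo $2^{r_T}$ to residues of least absolute value. It divides by $2^eD$ and predicts the result as the code.

After receiving $c=c(x)$, and hence $g=g(x)$, it applies the first applicable rule, if any.

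1. If $g\notin U(x)$, add $g$ to the generators of $U_0$ and of every $U_i$ with $x_i=0$.
2. If stage $t$ had no solution, add the stage-$t$ test vectors of $y=g$ to the generators of $W_t$.
3. If $Dc$ is not integral, replace $D$ by the least common multiple of $D$ and the denominators of $c$.

*The hidden congruences.* The map $v\mapsto\hat v$ sends $2^K\mathbb Z^s$ into $2^{6e}\mathbb Z^s$. Together with (8) and rule 1, this shows that every $v\in U(x)$ satisfies
$$\hat v\in\mathbb Z^s,\qquad \hat v_j\equiv0\pmod{2^{6e}}\ \text{ if } m_j \text{ is inactive on } x. \tag{9}$$
For each stage and each $j$, consider the following congruence:
$$\begin{array}{rll}
\hat y_j\hat v_j-\hat v_j &\equiv0\pmod 2 &\quad\text{if } t=1,\\[2pt]
\hat y_j-\hat z_j^{\,2}+2\hat z_j\sum_i a_{ji}\nu_i &\equiv0\pmod 4 &\quad\text{if } t=2,\\[2pt]
2\hat y_j-3\hat z_j+\hat z_j^{\,3} &\equiv0\pmod{2^{r_t+1}} &\quad\text{if } t\ge3.
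\end{array} \tag{10}$$
Each left-hand side is a linear form in the test vector. Its coefficients lie in $2^{-3e}\mathbb Z$ and do not depend on $x$. Call an integer vector *admissible* for stage $t$ if all $s$ forms of that stage take it to integer multiples of the modulus. The admissible vectors form a group. This group contains $2^K\mathbb Z^N$, because $K-3e=4e$ and all the moduli divide $2^{4e}$.

*Claim.* Suppose that $g\in U(x)$. If $t\ge2$, suppose also that $z\in U(x)$ and $\hat z\equiv\varphi(x)\pmod{2^{r_{t-1}}}$. Then:

(i) the stage-$t$ test vectors of $g$ are admissible;

(ii) every $y\in U(x)$ whose stage-$t$ test vectors are admissible satisfies $\hat y\equiv\varphi(x)\pmod{2^{r_t}}$.

We prove (i). If $m_j$ is inactive, then by (9) every term in (10) is divisible by $2^{6e}$. So let $m_j$ be active, with value $\mu=\pm1$. By (8) we may replace $\hat g_j$ by $\mu$.

For $t=1$, the number $(\mu-1)\hat v_j$ is even. For $t=2$, put $\alpha=\sum_i a_{ji}\nu_i$. Then $\mu=(-1)^\alpha\equiv1-2\alpha\pmod4$. Since $\hat z_j$ is odd,
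$$\mu-\hat z_j^{\,2}+2\hat z_j\alpha\equiv(1-2\alpha)-1+2\alpha\equiv0\pmod 4.$$
For $t\ge3$, write $\hat z_j=\mu+\theta$, where $2^{r_{t-1}}$ divides $\theta$. Using $\mu^2=1$ we get
$$2\mu-3(\mu+\theta)+(\mu+\theta)^3=3\mu\theta^2+\theta^3.$$
This is divisible by $2^{2r_{t-1}}=2^{r_t+1}$, which proves (i).

We prove (ii). For $t=1$, the congruence extends by linearity from the basis to $v=g$. If $m_j$ is active, then $\hat g_j$ is odd, and so $\hat y_j$ is odd. If $m_j$ is inactive, then $\hat y_j$ is even by (9). For $t\ge2$, subtract the congruence for $g$, which holds by (i), from the congruence for $y$. The terms containing $z$ cancel, and we obtain $\hat y_j\equiv\hat g_j\pmod{2^{r_t}}$. With (8), this proves the claim.

*Correctness.* We show by induction on the rounds that each $W_t$ contains only admissible vectors. This holds initially. The $W_t$ change only in rounds with $g\in U(x)$. In such a round, applying (ii) stage by stage shows that the solution found in any stage $t$ satisfies $\hat y\equiv\varphi(x)\pmod{2^{r_t}}$. So if a stage has no solution, the hypotheses of the claim hold for that stage. By (i), rule 2 then adds only admissible vectors.

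Now suppose that no rule applies. Then $x$ is not a reference. Indeed, for the $l$-th reference we have $g_l=2^e$, whereas the $l$-th coordinate of every vector in $U_0$ is still divisible by $2^K$.

The final solution satisfies $\hat y\equiv\varphi(x)\pmod{2^{r_T}}$, and
$$y-2^ec=2^eB^{-1}\bigl(\hat y-\varphi(x)\bigr).$$
The entries of $2^eB^{-1}$ have odd denominators, and $Dc$ is integral. Therefore
$$Dy\equiv2^eDc\pmod{2^{r_T}}.$$
By (3), $D$ always divides $\det B$, and
$$\|2^eDc\|_\infty\le2^es!<2^{2e}\le2^{r_T-1}.$$
Hence the vector of least residues is exactly $2^eDc$, and the learner predicts the code $c$.

*Number of mistakes.* A lattice containing $2^K\mathbb Z^N$ has index at most $2^{KN}$ in $\mathbb Z^N$, so it can grow at most $KN$ times. Rule 1 enlarges one of $U_0,\dots,U_n$. Rule 2 enlarges $W_t$, since otherwise $g$ would have been a solution of stage $t$. Rule 3 at least doubles $D$, which stays below $2^e$. The total number of applications is thus at most
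$$K\bigl[(n+1)s+(s^2+s)+(s+s^2+sn)+T(2s+s^3)\bigr]+e.$$
As $K=O(s\log s)$, this is $O(ns^2\log s+s^4\log^2s)$.

*Running time.* Hermite normal forms, and the solution sets of systems of linear Diophantine equations, can be computed in polynomial time [16, Chapter 5]. We store all lattices in Hermite normal form, so their bases have entries at most $2^K$. The test vectors are affine functions of $y$ with integer coefficients. Computing $U(x)$ and running a stage therefore amount to solving linear Diophantine systems of polynomial size. A solution remains a solution when reduced modulo $2^K$, so the numbers do not grow from stage to stage. □

An upper bound on the number of monomials can be used in place of $s$, if $H$ is computed from it. The proof of Lemma 2 needs $s$ only as a bound. In the rest of the argument we may pad $\varphi$ by repeating a monomial, which changes no linear relation among activation vectors.

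We now pass to the PAC model by the standard conversion [2].

**Corollary 3** *Let the $s$ weights be drawn independently from densities bounded by $\kappa$, and let $\eta$ satisfy (2). With probability at least $1-\delta$ over the weights, the following holds for all structures and all distributions on $\{-1,0,1\}^n$. The neuron is PAC learned from labels of accuracy $\eta$ in time polynomial in $n$, $s$, $1/\varepsilon$ and $\log(1/\delta)$.*

*The same holds for the sigmoidal output $\sigma(f(x))=1/(1+\exp(-f(x)))$, given a bound $A\ge\sum_j|w_j|$ and labels of accuracy $\eta\exp(-A)/8$. The time is then polynomial also in $A$.*

**Proof.** Assume that the weights are $\eta$-generic. Let $Q$ be the bound on the number of rule applications in the proof of Theorem 1(b). Run the algorithm on random examples until no rule is applied in $\lceil\varepsilon^{-1}\ln((Q+1)/\delta)\rceil$ consecutive rounds. Output its current state as the hypothesis.

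Whether a rule applies depends only on the state and the input. If it applies with probability greater than $\varepsilon$, the state survives that many rounds with probability at most $\delta/(Q+1)$. At most $Q+1$ states occur, and the prediction is correct whenever no rule applies. This proves the first statement.

For the second, note that $\sigma'\ge\exp(-A)/4$ on $[-A,A]$. Inverting $\sigma$ on this interval determines $f(x)$ to within $\eta/2$, and a rational label of accuracy $\eta$ can be computed in polynomial time. □

The first part of the next corollary concerns ensembles of regression trees. The second shows that several outputs can take the place of generic weights.

**Corollary 4**

*(a) A sum of decision trees over $n$ Boolean variables, with $s$ leaves in total and $\eta$-generic leaf values, can be learned on-line from labels of accuracy $\eta$ in polynomial time with at most $s(2n+s+2)$ mistakes.*

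*(b) Consider a layer of higher-order neurons on ternary inputs that share $s$ monomials and whose weight matrix is an arbitrary rational matrix of rank $s$. From exact output vectors, its output can be predicted exactly in polynomial time, with the mistake bounds of Theorem 1.*

**Proof.** For (a), the indicator function of a leaf is a monomial in the $2n$ binary variables $x_i$ and $1-x_i$. For (b), the output vectors satisfy the same linear relations as the activation vectors. Gaussian elimination therefore replaces Lemma 2, which was the only place where genericity was used to find the codes. □

## 4 Upper Bounds for Integer Inputs

We next allow larger input values, for which the individual degree matters. Here we need some randomness in the inputs, and in return we recover the structure. Call a distribution on $\{-2^b,\dots,2^b\}^n$ *$d$-smooth* if it is the distribution of $x^*+\xi$, where

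- $x^*$ is an arbitrary random integer vector;
- $\xi_1,\dots,\xi_n$ are random integers, independent of each other and of $x^*$;
- each $\xi_i$ has a unimodal distribution with point probabilities at most $1/(256n^4d^3)$.

Thus $O(\log(nd))$ bits of uniform noise per coordinate make any bounded distribution smooth. Other examples are the uniform distribution on a large cube and a truncated, discretized spherical Gaussian of large variance. Fixed-point inputs reduce to integer inputs by rescaling the weights. In this section $M=2^{bnd}$.

**Theorem 5** *Consider a higher-order neuron with $s$ distinct monomials, individual degree $d\ge1$ and $\eta$-generic weights. Let the inputs be drawn from any $d$-smooth distribution, with labels of accuracy $\eta$. With probability at least $1-\delta$ one can recover the structure exactly, and every weight to within $H\eta$, in time polynomial in $n$, $s$, $d$, $b$ and $\log(1/\delta)$.*

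**Proof.** Choose a prime $p$ with $2nd<p\le4nd$. If a unimodal distribution on $\mathbb Z$ has largest point probability $\rho$, then the absolute differences of consecutive probabilities sum to $2\rho$. So the probabilities of any two residue classes modulo $p^2$ differ by at most $2\rho$, and the residue is within total variation distance $p^2\rho$ of uniform. Here $\rho\le1/(4np^3)$. Hence $x\bmod p^2$ is within distance $1/(4p)$ of the uniform distribution.

If $p$ divides $x_i$, let $x^{(i)}$ be obtained from $x$ by dividing $x_i$ by $p$. Then
$$\varphi(x)=P_i\,\varphi(x^{(i)}),\qquad P_i=\operatorname{diag}(p^{a_{1i}},\dots,p^{a_{si}}).$$
For every $x$ we also put $x^{(0)}=x$, and we let $P_0$ be the identity matrix.

Fix $i\in\{0,\dots,n\}$ and a nonzero $\lambda\in\mathbb F_p^s$. The polynomial $\lambda\cdot\varphi$ is nonzero and has total degree at most $nd<p/2$. By the Schwartz–Zippel lemma it is nonzero on at least half of $\mathbb F_p^n$. For uniform $x\bmod p^2$, the vector $x^{(i)}$ is defined with probability at least $1/p$ and is then uniform modulo $p$. Under the given distribution, therefore, with probability at least $1/(2p)-1/(4p)=1/(4p)$ the vector $x^{(i)}$ is defined and $\lambda\cdot\varphi(x^{(i)})\not\equiv0\pmod p$.

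Draw $\lceil4p\ln((n+1)p^s/\delta)\rceil$ examples. By a union bound over $i$ and $\lambda$, with probability at least $1-\delta$ the vectors $\varphi(x^{(i)})$ span $\mathbb F_p^s$ for every $i$. Assume that this happens. Then for every $i$ they generate $R^s$ over the ring $R$ of rationals with denominator prime to $p$. In particular, there are $s$ references.

Compute all codes by Lemma 2. Let $L_i$ be the lattice generated by the codes of the examples for which $x^{(i)}$ is defined. The $R$-span of $BL_i$ is $P_iR^s$. For $\alpha\in\{0,\dots,d\}^n$ put
$$L(\alpha)=L_0\cap\bigcap_{i=1}^n p^{-\alpha_i}L_i.$$
Taking $R$-spans commutes with finite intersections of lattices. So the $R$-span of $BL(\alpha)$ is
$$\bigoplus_{j=1}^s p^{\max\{0,\ a_{j1}-\alpha_1,\ \dots,\ a_{jn}-\alpha_n\}}R.$$
It follows that the image of $L(\alpha)$ in $L_0/pL_0$ has dimension
$$N(\alpha)=\#\{j: a_{ji}\le\alpha_i\text{ for all } i\}.$$
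This number can be computed in polynomial time. It is the rank modulo $p$ of the matrix that expresses a basis of $L(\alpha)$ in a basis of $L_0$.

We now find the exponent vectors one at a time. Subtract from $N$ the contributions of those already found. Start at $\alpha=(d,\dots,d)$, and decrease some coordinate by one as long as this can be done with the remaining count staying positive. The final $\alpha$ is a new exponent vector.

Once the structure is known, so is $B$. The weights satisfy $B^{\mathsf T}w=(f(x^1),\dots,f(x^s))$. Solving this system with the labels on the right-hand side gives an error of at most $s\Delta\eta\le H\eta$ in each weight. □

## 5 Lower Bounds

We first show that Theorem 1(a) is optimal up to a constant factor for $s\le n$ and large $n$. As in [15, Theorem 6], part of the input serves as an address that selects one monomial.

**Theorem 6** *Let $q=\lfloor n/2\rfloor$ and $s\le\binom{q}{\lfloor q/2\rfloor}$, and fix any $\eta$-generic weights. Every deterministic on-line learner makes at least $sn/2$ mistakes for some structure and some sequence of binary inputs. This holds even if it knows the weights and receives the exact outputs.*

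**Proof.** Choose distinct sets $A_1,\dots,A_s\subseteq\{1,\dots,q\}$ of size $\lfloor q/2\rfloor$. Let $m_j$ be the product of the variables indexed by $A_j\cup C_j$, where $C_j\subseteq\{q+1,\dots,n\}$ is to be determined.

For each $j\le s$ and each $i>q$, present the input whose first $q$ coordinates are the indicator vector of $A_j$, and whose other coordinates are 1 except for $x_i=0$. Only $m_j$ can be active on it. The output is 0 if $i\in C_j$, and $w_j$ otherwise. Since $|w_j|>H\eta$, no prediction is correct for both values. The adversary decides whether $i\in C_j$ after seeing the prediction. These decisions do not constrain each other, so they force $s(n-q)\ge sn/2$ mistakes. □

We turn to the assumptions on weights and outputs. A *logarithmic junta* is a function $F:\{0,1\}^n\to\{-1,1\}$ that depends on at most $\log_2 n$ variables. Vardi [19, Theorem 3.1] proved that logarithmic juntas are not PAC learnable in polynomial time, with any hypothesis class, under a subexponential hardness assumption for learning with errors. Under that assumption, the following result excludes three ways of strengthening Corollary 3.

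**Theorem 7** *Fix $\gamma\ge1$. Consider neurons on $\{0,1\}^n$ with at most $n$ monomials and integer weights of absolute value at most $n$. To perturb a neuron, add to each weight an independent uniform number from $[-n^{-\gamma-1},n^{-\gamma-1}]$. Logarithmic juntas are PAC learnable in polynomial time if, under every distribution, one can learn in polynomial time to predict any one of the following:*

*(a) the output of an unperturbed neuron to within $1/2$, from exact labels;*

*(b) the output of a perturbed neuron to within $1/2$, from labels of accuracy $n^{-\gamma}$;*

*(c) the sign of the output of a perturbed neuron, from examples labelled with this sign.*

**Proof.** The multilinear expansion of a logarithmic junta $F$ has at most $n$ monomials, with integer coefficients of absolute value at most $n$. This settles (a). Perturbation changes the output by at most $n^{-\gamma}$, which is at most $1/4$ for $n\ge4$. So $F(x)$ is both a label of accuracy $n^{-\gamma}$ for the perturbed neuron and the sign of its output. Examples of $F$ can therefore be passed unchanged to a learner for (b) or (c). Whenever its prediction meets the requirement, the sign of that prediction equals $F(x)$. □

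## 6 Conclusions

Schmitt's bounds show that sparse higher-order neurons of unrestricted order can be learned from few examples under every distribution. We have shown that on ternary inputs, the domain of his lower bounds, they can also be learned in polynomial time under every distribution, if the weights are generic and the outputs precise. The learner does not search among the exponentially many monomials, and its running time does not depend on their degrees. With independent noise in the inputs, the same kind of assumption on weights and outputs allows the structure to be recovered for arbitrary bounded integer inputs.

Several questions remain. The hypotheses of Theorem 1 are not themselves sparse neurons, and we do not know whether such a neuron can be produced efficiently. Our distribution-free argument uses equations of low degree satisfied by the values $-1$, $0$ and $1$, so it does not cover even the inputs $\{1,2\}^n$. Finally, Theorem 7 indicates that logarithmically many bits per label do not suffice in general, while $O(s^2\log s)$ bits do for weights with bounded densities. It would be interesting to determine the precision at which efficient learning becomes possible.

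## References

[1] A. Andoni, R. Panigrahy, G. Valiant, and L. Zhang. Learning sparse polynomial functions. In *Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms*, pages 500–510, 2014.

[2] D. Angluin. Queries and concept learning. *Machine Learning*, 2:319–342, 1988.

[3] S. Arora and R. Ge. New algorithms for learning in presence of errors. In *Proceedings of the 38th International Colloquium on Automata, Languages and Programming*, pages 403–415, 2011.

[4] A. M. Frieze. On the Lagarias-Odlyzko algorithm for the subset sum problem. *SIAM Journal on Computing*, 15:536–539, 1986.

[5] D. Gamarnik, E. C. Kızıldağ, and I. Zadik. Inference in high-dimensional linear regression via lattice basis reduction and integer relation detection. *IEEE Transactions on Information Theory*, 67:8109–8139, 2021.

[6] R. Ge, R. Kuditipudi, Z. Li, and X. Wang. Learning two-layer neural networks with symmetric inputs. In *International Conference on Learning Representations*, 2019.

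[7] C. L. Giles and T. Maxwell. Learning, invariance, and generalization in high-order neural networks. *Applied Optics*, 26:4972–4978, 1987.

[8] D. Helmbold, R. Sloan, and M. K. Warmuth. Learning integer lattices. *SIAM Journal on Computing*, 21:240–266, 1992.

[9] M. Kocaoglu, K. Shanmugam, A. G. Dimakis, and A. Klivans. Sparse polynomial learning and graph sketching. In *Advances in Neural Information Processing Systems 27*, 2014. arXiv:1402.3902.

[10] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22:1331–1348, 1993.

[11] J. C. Lagarias and A. M. Odlyzko. Solving low-density subset sum problems. *Journal of the ACM*, 32:229–246, 1985.

[12] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász. Factoring polynomials with rational coefficients. *Mathematische Annalen*, 261:515–534, 1982.

[13] N. Littlestone. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

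[14] R. E. Schapire and L. M. Sellie. Learning sparse multivariate polynomials over a field with queries and counterexamples. *Journal of Computer and System Sciences*, 52:201–213, 1996.

[15] M. Schmitt. VC dimension bounds for higher-order neurons. NeuroCOLT2 Technical Report NC2-TR-2000-068, 2000.

[16] A. Schrijver. *Theory of Linear and Integer Programming.* Wiley, Chichester, 1986.

[17] P. Stobbe and A. Krause. Learning Fourier sparse set functions. In *Proceedings of the 15th International Conference on Artificial Intelligence and Statistics*, 2012.

[18] L. G. Valiant. A theory of the learnable. *Communications of the ACM*, 27:1134–1142, 1984.

[19] G. Vardi. Hardness of learning juntas and decision trees from subexponential LWE. arXiv:2611.41514, 2026.
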